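\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[nottoc]{tocbibind}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\herdisc}{\operatorname{herdisc}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]

\title{A Decomposition Method to Establish Poincar\'e Inequalities\\ for Convex Potentials on Finite Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take any product measure on a finite product space and reweight it by $e^{-\Phi(S)}$, where $\Phi:\R^d\to\R$ is convex and $S$ is a sum of $n$ vectors, each depending on one coordinate and ranging over a set of diameter at most one. We prove that the Glauber dynamics has spectral gap at least $cn^{-6}e^{-C\omega}$. Here $\omega$ is the largest second difference of $\Phi$ at a scale set by a standard Gaussian vector and $\sqrt{\log n}$, in a norm of one's choice. The bound has no other dependence on the dimension, the alphabets or the product measure. For convex $\ell_\infty$-Lipschitz functions of $Ax$, the exponent is at most the hereditary discrepancy of $A$ times logarithmic factors. For every $A$, half the hereditary discrepancy minus the largest entry is a lower bound on the worst-case exponent at low temperature. The method also gives an approximate Brunn--Minkowski inequality for sums of independent, finitely supported, bounded vectors in any dimension, and rapid mixing on knapsack solutions with $O(\log n)$ constraints when the weights lie in $[0,1]$ and the capacities are linear in $n$. The main step shows that the coordinates of two suitably coupled samples can be exchanged by any online rule without concentrating their laws.
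\end{abstract}

\tableofcontents

\section{Introduction}
In Euclidean space, convexity is a basic source of functional inequalities: multiplying a Gaussian density by $e^{-\Phi}$ with $\Phi$ convex cannot decrease the spectral gap \cite{BL}. No such statement can hold on a finite product space without a correction, since every function on $\{0,1\}^n$ is the restriction of a convex function. This paper bounds the correction by the error with which sums of vectors can be rounded, that is, by a discrepancy. As a result, convex potentials of many linear statistics can be handled with no symmetry, monotonicity or weak-interaction assumption.

\subsection{Glauber Dynamics and Functional Inequalities}
Throughout, $n\ge2$, the sets $\Omega_1,\dots,\Omega_n$ are finite and nonempty, and $\Omega=\Omega_1\times\dots\times\Omega_n$. Given a probability measure $\pi$ on $\Omega$, the Glauber dynamics resamples each coordinate at rate one from its conditional law given the others. Its generator $Q$ and Dirichlet form are
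\[
Q=-\sum_{i=1}^nD_i,\qquad \mathcal E(f,g)=\sum_{i=1}^n\E_\pi[D_if\,D_ig],\qquad\text{where } D_if:=f-\E_\pi[f\mid (x_j)_{j\ne i}].
\]
The Poincar\'e constant $\lambda(Q)$, also called the spectral gap, is the largest $\lambda$ such that $\mathcal E(f,f)\ge\lambda\Var_\pi f$ for all $f$. The constants $\alpha(Q)$ and $\rho(Q)$ are defined in the same way by $\mathcal E(f,\log f)\ge\alpha\Ent_\pi f$ and $\mathcal E(\sqrt f,\sqrt f)\ge\rho\Ent_\pi f$ for $f>0$. If $\pi_{\min}$ is the smallest positive value of $\pi$, then \cite{DS,BT}
\begin{equation}\label{eq:standard}
\frac{\alpha(Q)}4\ge\rho(Q)\ge\frac{\lambda(Q)}{2+\log\pi_{\min}^{-1}},\qquad t_{\rm mix}(\epsilon)\le\frac1{\lambda(Q)}\log\frac1{\epsilon\,\pi_{\min}}.
\end{equation}
When $\log\pi_{\min}^{-1}$ is polynomial in $n$, an inverse polynomial gap therefore gives polynomial bounds on all of these quantities. We state our results for $\lambda(Q)$. The letters $c$ and $C$ denote positive universal constants whose values may change.

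\subsection{Decomposition Methods and Online Swaps}
A decomposition method divides the state space into classes and treats separately the variation inside the classes and the variation between them \cite{LY,JSTV}. Hermon and Salez \cite{HS} control the second part by coupling the class measures along single transitions of the chain. Chen \cite{Chen} extends their theorem to fuzzy partitions, in which a state may belong to several classes and the coupling may place mass on the diagonal at no cost.

Couplings along single transitions are rare. For the Glauber dynamics and the classes $\{x_1=a\}$, they exist only if $x_1$ is independent of the remaining coordinates. We will allow the coupled states $X$ and $Y$ to be far apart, and join them by a path. If every coordinate could be assigned fuzzily, to $X$ with membership $1-t$ and to $Y$ with membership $t$, the path would be a line segment and convexity would control the potential along it. An actual path must round these memberships to $0$ or $1$.

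The difficulty is that a good rounding depends on $X$ and $Y$, and a rule that inspects its input may funnel many paths through a few states. Our key lemma says that this does not happen if $X$ and $Y$ are coupled greedily, one coordinate at a time, and the rule is \emph{online}. We can then take the rule to be an optimal online vector balancing algorithm \cite{KRR}. That algorithm appears only in the analysis; the chain is the ordinary Glauber dynamics.

\subsection{Main Result}
Let $|\cdot|$ be the Euclidean norm on $\R^d$. Fix maps $v_i:\Omega_i\to\R^d$ with
\begin{equation}\label{eq:unit}
|v_i(a)-v_i(b)|\le1\quad\text{for all } a,b\in\Omega_i,\qquad\text{and put}\quad S(x):=\sum_{i=1}^nv_i(x_i).
\end{equation}
Given any seminorm $\|\cdot\|$ on $\R^d$ and a standard Gaussian vector $g$, set
\[
w:=\E\|g\|,\qquad r:=\max_{|s|\le1}\|s\|,\qquad\Delta:=w+r\sqrt{\log n}.
\]
Thus $\Delta\le\sqrt d+\sqrt{\log n}$ for the Euclidean norm, and $\Delta\le3\sqrt{\log(dn)}$ for the maximum norm. The modulus of smoothness of a convex function $\Phi:\R^d\to\R$ is
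\[
\omega(\delta):=\sup\{\Phi(s+h)+\Phi(s-h)-2\Phi(s):\ s,h\in\R^d,\ \|h\|\le\delta\}.
\]
If $\Phi$ is $\beta$-Lipschitz for $\|\cdot\|$, then $\omega(\delta)\le2\beta\delta$. If $\nabla^2\Phi\preceq\beta I$ and the norm is Euclidean, then $\omega(\delta)\le\beta\delta^2$.

\begin{theorem}\label{thm:main}
Let $\pi_0$ be any product probability measure with full support on $\Omega$, let $S$ be as in \eqref{eq:unit}, and let $\Phi:\R^d\to\R$ be convex. For every seminorm, the Glauber dynamics of $\pi(x)\propto\pi_0(x)e^{-\Phi(S(x))}$ satisfies
\[
\lambda(Q)\ge2^{-14}\,n^{-6}\,e^{-C\omega(\Delta)}.
\]
\end{theorem}

The gap is thus inverse polynomial whenever $\omega(\Delta)=O(\log n)$, and Example \ref{ex:sharp} shows that this range cannot be enlarged. We have not tried to optimize the power of $n$.

For Lipschitz potentials of linear statistics, the exponent is nearly right for each individual family of statistics. Let $A$ be a real $m\times n$ matrix, and let $\|A\|_{\max}$ be the largest absolute value of an entry. Its hereditary discrepancy is
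\[
\herdisc(A):=\max_{I\subseteq[n]}\ \min_{\sigma\in\{\pm1\}^I}\|A_I\sigma\|_\infty ,
\]
where $A_I$ consists of the columns indexed by $I$. Its factorization norm $\gamma_2(A)$ is the least $\gamma$ such that $A=BV$, where the rows of $B$ have Euclidean length at most $\gamma$ and the columns of $V$ have length at most $1$. It is known that $\gamma_2(A)\le C\log(2m)\herdisc(A)$ \cite{MNT}.

For $\beta>0$, let $\tau(A,\beta)$ be the supremum of $1/\lambda(Q)$ over all measures $\pi\propto\pi_0(x)e^{-\beta\Phi(Ax)}$, where $\pi_0$ is a product measure with full support on a face of $\{0,1\}^n$ and $\Phi$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$.

\begin{theorem}\label{thm:disc}
For every $A$ and every $\beta>0$,
\[
\frac1{n8^n}\exp\Big(\beta\big(\tfrac12\herdisc(A)-\|A\|_{\max}\big)\Big)\le\tau(A,\beta)\le2^{14}n^6\exp\Big(C\beta\,\gamma_2(A)\sqrt{\log(mn)}\Big).
\]
\end{theorem}

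Consequently, as $\beta\to\infty$, all limit points of $\beta^{-1}\log\tau(A,\beta)$ lie between $\frac12\herdisc(A)-\|A\|_{\max}$ and $C\herdisc(A)\log^{3/2}(mn)$.

The geometric fact behind these bounds is that the law of $S$ under a product measure is log-concave up to an error of Gaussian size. This holds for events of arbitrarily small probability. Write $B_\delta:=\{s:\|s\|\le\delta\}$.

\begin{theorem}\label{thm:BM}
Let $S$ be a sum of independent random vectors in $\R^d$, each with a finite support of Euclidean diameter at most $1$. For every seminorm and all nonempty sets $U,V\subseteq\R^d$,
\[
\Prob\Big(S\in\tfrac12U+\tfrac12V+B_{Cw}\Big)\ge\frac34\sqrt{\Prob(S\in U)\,\Prob(S\in V)}.
\]
If $U$ and $V$ are also convex, then for every $t\in(0,1)$,
\[
\Prob\big(S\in(1-t)U+tV+B_{Cw}\big)\ge\frac12\,\Prob(S\in U)^{1-t}\,\Prob(S\in V)^t.
\]
\end{theorem}

Some enlargement is necessary. For summands $\pm u_i/2$ and $U=-V=\{\sum_iu_i/2\}$, the first inequality asserts that some signed sum of the $u_i$ has norm at most $2Cw$, which is a form of Banaszczyk's theorem \cite{Ban}.

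Finally, the method applies to hard packing constraints.

\begin{theorem}\label{thm:knap}
Let $A\in[0,1]^{m\times n}$, and let $b\in\R^m$ have smallest entry $b_{\min}>0$. The Glauber dynamics of the uniform measure on $\{x\in\{0,1\}^n:Ax\le b\}$ satisfies
\[
\lambda(Q)\ge\frac1{288\,n^3}\exp\Big(-\frac{Cn}{b_{\min}}\Big(\gamma_2(A)\sqrt{\log(mn)}+\log(mn)\Big)\Big).
\]
\end{theorem}

Since $\gamma_2(A)\le\sqrt m$, the mixing time is polynomial when $b_{\min}$ is linear in $n$ and $m=O(\log n)$. For such capacities it is quasi-polynomial when $m$ is polynomial and $\herdisc(A)$ is polylogarithmic.

\section{Related Works and Examples}
The closest predecessor is the work of Morris and Sinclair \cite{MS} on knapsack solutions. They also use paths whose weights stay near a line segment, together with the complementary states of Jerrum and Sinclair \cite{JS}. Their endpoints are independent, and they control congestion by constructing balanced, almost uniform permutations. This gives a polynomial mixing time for each fixed number $m$ of constraints, with a degree that grows with $m$. Dyer \cite{Dyer} samples by dynamic programming in time $n^{O(m)}$. Neither result restricts the weights or the capacities, so Theorem \ref{thm:knap} does not contain them. Its contribution is to replace the number of constraints by a discrepancy. Couplings of conditional measures have also been combined with paths in the transport flows of \cite{CFJ}.

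For quadratic potentials, that is, Ising models, rapid mixing holds when the spectrum of the interaction lies in a short interval \cite{EKZ}. Koehler, Lee and Risteski \cite{KLR} give a sampler that allows a few outlying eigenvalues. Its running time is exponential in the total size of the outliers in the convex direction, and they show that one sufficiently large outlier of this kind can make sampling hard. The Glauber dynamics with one such outlier is studied in \cite{AKV,MiS}. Eldan \cite{Eldan} obtains mean-field approximations, without convexity, from the Gaussian width of the gradients of the potential in $\R^n$. Our width is measured in the space of the statistics $S$ and can be much smaller. For $|x_1+\dots+x_n|$ on $\{\pm1\}^n$, his is of order $\sqrt n$ and ours is constant.

The greedy coupling used below is the one used by Marton \cite{Marton}, and the induction on coordinates follows the pattern of the four functions theorem \cite{AD}. Discrete Brunn--Minkowski and Pr\'ekopa--Leindler inequalities are known for Hamming midpoints \cite{OV} and for coordinatewise rounded midpoints \cite{KL,GRST}. In dimension one, an approximate log-concavity of the tails of Rademacher sums appears in \cite{KK}. The new ingredient here is that the rounding may be any online rule, which makes the results of online discrepancy theory \cite{ALS,KRR} available.

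\begin{example}[Scheduling]
Assign $n$ jobs to $m$ machines, where job $i$ takes time $p_{ij}\in[0,1]$ on machine $j$. Reweight any product measure on assignments by $e^{-\beta M(x)}$, where $M(x)$ is the largest load of a machine. Take $v_i(j)=p_{ij}e_j/\sqrt2$, $\Phi(s)=\sqrt2\beta\max_js_j$ and the maximum norm. Theorem \ref{thm:main} gives
\[
1/\lambda(Q)\le2^{14}n^6e^{C\beta\sqrt{\log(mn)}}.
\]
This is polynomial for polynomially many machines and $\beta=O(\sqrt{\log n})$. The potential is not smooth, and its oscillation can be of order $\beta n$.
\end{example}

\begin{example}[Convex Ising interactions]
Let $\pi(x)\propto\exp(-\frac12x^{\sf T}Jx+h^{\sf T}x)$ on $\{\pm1\}^n$, where $h$ is arbitrary and $J\succeq0$ has rank $d$ and diagonal entries at most $\kappa$. Write $J_{ij}=\kappa\langle u_i,u_j\rangle$ with $u_i\in\R^d$ and $|u_i|\le1$. Taking $v_i(x_i)=x_iu_i/2$ and $\Phi(s)=2\kappa|s|^2$ gives
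\[
1/\lambda(Q)\le2^{14}n^6e^{C\kappa(d+\log n)}.
\]
The exponent should be compared with the trace of $J$, which can be as large as $\kappa n$.
\end{example}

\begin{example}[Points of the cube in a convex set]
Let $S(x)=\sum_ix_iu_i$ on $\{0,1\}^n$ with $|u_i|\le1$, and let $\|\cdot\|$ be a norm. Let $K\subseteq\R^d$ be a closed convex set containing $S(x^0)+B_\ell$ for some $x^0\in\{0,1\}^n$ and $\ell>0$. We wish to sample uniformly from $\{x:S(x)\in K\}$.

Let $N(s)$ count the points $x$ with $S(x)\in K+B_s$, and put $t=(s+Cw)/\ell$. If $t<1$, then
\[
(1-t)(K+B_s)+tS(x^0)+B_{Cw}\subseteq K,
\]
so Theorem \ref{thm:BM} gives $N(s)\le2^{1+nt}N(0)$. This bound is trivial when $t\ge1$. For $\beta=2n/\ell$ it follows that
\[
\sum_xe^{-\beta\dist(S(x),K)}=\int_0^\infty\beta e^{-\beta s}N(s)\,ds\le4\cdot2^{Cnw/\ell}N(0).
\]
Hence $\pi\propto e^{-\beta\dist(S(x),K)}$ gives mass at least $\frac14e^{-Cn\Delta/\ell}$ to $\{S\in K\}$, and it is uniform there. By Theorem \ref{thm:main}, its gap is at least $cn^{-6}e^{-Cn\Delta/\ell}$. Running the dynamics and rejecting therefore yields almost uniform samples in polynomially many updates whenever $n\Delta/\ell=O(\log n)$. For the Euclidean norm and $\ell$ linear in $n$, this covers $d=O(\log^2n)$.
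\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
Let $k$ be an integer with $\max\{2,\log n\}\le k\le n$. On $\{0,1\}^n$, take $\pi_0$ uniform, $S(x)=(x_1,\dots,x_k)$ and the Euclidean norm. Let $\Phi$ be $10\sqrt k$ times the distance to the line spanned by $(1,\dots,1)$. Then $\Delta\le2\sqrt k$ and $\omega(\Delta)\le40k$. At a point of $\{0,1\}^k$ with $j$ ones, $\Phi$ equals $10\sqrt{j(k-j)}$, which is at least $4k$ for $j=\lfloor k/2\rfloor$. Lemma \ref{lem:barrier} below, applied to the first $k$ coordinates, gives $\lambda(Q)\le k8^ke^{-4k}\le e^{-k}$.
\end{example}

\section{Proof}
We first prove the inequality for online swaps, and then construct a path of swaps that follows a line segment. The four theorems are deduced from these two steps.

\subsection{The Swapping Inequality}
A coupling $(X,Y)$ of two distributions $p,q$ on a finite set is \emph{maximal} if $\Prob(X=Y=c)=\min\{p(c),q(c)\}$ for every $c$. Such a coupling always exists.

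Let $\mu,\nu$ be probability measures on $\Omega$. Their \emph{greedy coupling} $(X,Y)$ is generated one coordinate at a time. Given $X_{<i}$ and $Y_{<i}$, the pair $(X_i,Y_i)$ is drawn from a maximal coupling of the conditional laws of the $i$th coordinate under $\mu(\cdot\mid X_{<i})$ and $\nu(\cdot\mid Y_{<i})$. Then $X\sim\mu$ and $Y\sim\nu$.

Let $\zeta$ be a random seed independent of $(X,Y)$. A random vector $\varepsilon\in\{0,1\}^n$ is \emph{online} if each $\varepsilon_i$ is a function of $(\zeta,X_{\le i},Y_{\le i})$. It defines an \emph{online swap} $(Z,\bar Z)$ by
\[
(Z_i,\bar Z_i):=\begin{cases}(X_i,Y_i)&\text{if }\varepsilon_i=0,\\(Y_i,X_i)&\text{if }\varepsilon_i=1.\end{cases}
\]
For every product measure $\pi_0$, such a pair satisfies
\begin{equation}\label{eq:conserve}
\pi_0(Z)\pi_0(\bar Z)=\pi_0(X)\pi_0(Y),\qquad S(Z)+S(\bar Z)=S(X)+S(Y).
\end{equation}

\begin{lemma}\label{lem:swap}
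For every online swap of the greedy coupling and all $F,G:\Omega\to[0,\infty)$,
\[
\E\left[\frac{F(Z)\,G(\bar Z)}{\sqrt{\mu(X)\,\nu(Y)}}\ \middle|\ \zeta\right]\le\Big(\sum_zF(z)^2\Big)^{1/2}\Big(\sum_zG(z)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $\zeta$, and first consider a single coordinate, with laws $p$ and $q$. Put $p^+=\max\{p,q\}$ and $p^-=\min\{p,q\}$, and discard the letters where $p^+$ vanishes. Define
\[
y(c):=\Prob(X\ne Y,\ Z=c),\qquad\bar y(c):=\Prob(X\ne Y,\ \bar Z=c).
\]
Since $\{Z,\bar Z\}=\{X,Y\}$ and the coupling is maximal, $y+\bar y=p^+-p^-$. Therefore
\begin{equation}\label{eq:slack}
(p^+-y)(p^+-\bar y)=p^+p^-+y\bar y\ge p^+p^-,
\end{equation}
and both factors on the left are nonnegative.

On the event $X\ne Y$, maximality forces $p(X)>q(X)$ and $q(Y)>p(Y)$. Hence $p(X)q(Y)=p^+(Z)p^+(\bar Z)$, whichever way the swap goes. By the inequality of arithmetic and geometric means, this event contributes at most
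\[
\sum_c\frac{y(c)F(c)^2+\bar y(c)G(c)^2}{2p^+(c)}
\]
to the expectation. By \eqref{eq:slack} and the same inequality, the event $X=Y$ contributes
\[
\sum_c\sqrt{\frac{p^-(c)}{p^+(c)}}\,F(c)G(c)\le\sum_c\frac{(p^+(c)-y(c))F(c)^2+(p^+(c)-\bar y(c))G(c)^2}{2p^+(c)}.
\]
The total is at most $\frac12\sum_c(F(c)^2+G(c)^2)$. Replacing $(F,G)$ by $(sF,G/s)$ and optimizing over $s>0$ proves the one-coordinate case.

In general, let $F_i(z_{\le i}):=(\sum_{z_{>i}}F(z)^2)^{1/2}$, define $G_i$ likewise, and let $\mu_{\le i},\nu_{\le i}$ be the marginals on the first $i$ coordinates. Set
\[
W_i:=\frac{F_i(Z_{\le i})\,G_i(\bar Z_{\le i})}{\sqrt{\mu_{\le i}(X_{\le i})\,\nu_{\le i}(Y_{\le i})}}.
\]
Given $(\zeta,X_{<i},Y_{<i})$, the prefixes $Z_{<i},\bar Z_{<i}$ are determined and $\varepsilon_i$ is a function of $(X_i,Y_i)$. Apply the one-coordinate case to $F_i(Z_{<i},\cdot)$ and $G_i(\bar Z_{<i},\cdot)$ to get $\E[W_i\mid\zeta,X_{<i},Y_{<i}]\le W_{i-1}$. Thus $\E[W_n\mid\zeta]\le W_0$, which is the claim.
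\end{proof}

\subsection{A Balanced Path of Swaps}
Call a random vector $\xi$ $K$-subgaussian if $\E\exp(\langle\xi,\theta\rangle^2/K^2)\le2$ whenever $|\theta|=1$. The least such $K$ defines a norm on random vectors. We use two published results.

\begin{itemize}
\item[(a)] \emph{Online balancing} (Kulkarni, Reis and Rothvoss \cite{KRR}). There is a universal constant $K_0$ with the following property. For all $n$ and $d$, there is a randomized algorithm that receives vectors $u_1,\dots,u_n\in\R^d$ with $|u_i|\le1$, and chooses a sign $\sigma_i\in\{\pm1\}$ as a function of its seed and $u_1,\dots,u_i$. For every fixed input, each partial sum $\sum_{i\le j}\sigma_iu_i$ is $K_0$-subgaussian.
\item[(b)] \emph{Talagrand's comparison} (see \cite[Theorems 8.5.5 and 8.6.1]{Ver}, applied to the dual unit ball of $\|\cdot\|$). If $\xi$ is $K_0$-subgaussian, then $\Prob(\|\xi\|>C_0(w+sr))\le2e^{-s^2}$ for all $s\ge0$, where $C_0$ is universal.
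\end{itemize}

Let $T$ be the power of two with $n\le T<2n$, and set $\eta:=1/(16n)$. For $k\ge1$, let $i_k\in[n]$ be congruent to $k$ modulo $n$.

\begin{lemma}\label{lem:path}
There is a universal integer $C_1$ such that every greedy coupling admits online swaps $(Z^k,\bar Z^k)$ and deterministic numbers $t_k\in[0,1]$, for $0\le k\le Tn$, with the following properties.
\begin{enumerate}
\item $Z^0=X$, $Z^{Tn}=Y$ and $t_{Tn/2}=1/2$. The states $Z^{k-1}$ and $Z^k$ agree outside coordinate $i_k$.
\item With probability at least $1-\eta$, all the errors
\[
\xi_k:=S(Z^k)-(1-t_k)S(X)-t_kS(Y)
\]
satisfy $\|\xi_k\|\le C_1\Delta$.
\end{enumerate}
\end{lemma}

By \eqref{eq:conserve}, we also have $S(\bar Z^k)=t_kS(X)+(1-t_k)S(Y)-\xi_k$.

\begin{proof}
Put $u_i:=v_i(Y_i)-v_i(X_i)$, so that $|u_i|\le1$. The seed is independent of $(X,Y)$, so we may condition on $(X,Y)$ and regard the $u_i$ as fixed.

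For $0\le l\le T$, we round the constant membership $l/T$ one binary digit at a time, as in \cite{LSV}. Write $T=2^H$ and start from $a_i^{(H)}=l/T$ for all $i$. For $h=H,\dots,1$, let $o_i^{(h)}\in\{0,1\}$ be the parity of the integer $2^ha_i^{(h)}$. Run an independent copy of algorithm (a) on the vectors $o_i^{(h)}u_i$, obtaining signs $\sigma_i^{(h)}$, and set
\[
a_i^{(h-1)}:=a_i^{(h)}+2^{-h}\sigma_i^{(h)}o_i^{(h)}\in[0,1]\cap2^{-(h-1)}\mathbb Z.
\]
The result $\varepsilon^l:=a^{(0)}\in\{0,1\}^n$ is online, with $\varepsilon^0\equiv0$ and $\varepsilon^T\equiv1$. The input of each copy is independent of its own seed. Hence
\[
e_j^l:=\sum_{i\le j}\Big(\varepsilon_i^l-\frac lT\Big)u_i=\sum_{h=1}^H2^{-h}\sum_{i\le j}\sigma_i^{(h)}o_i^{(h)}u_i
\]
is $K_0$-subgaussian. There are at most $2n^2$ such vectors with $j\ge1$. By (b) with $s=3\sqrt{\log n}$, they all satisfy $\|e_j^l\|\le3C_0\Delta$, except on an event of probability at most $4n^{-7}\le\eta$.

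We pass from $\varepsilon^l$ to $\varepsilon^{l+1}$ by a sweep over the coordinates. For $k=ln+j$ with $0\le j<n$, let $t_k:=l/T$, and let $(Z^k,\bar Z^k)$ be defined by the online vector
\[
(\varepsilon_1^{l+1},\dots,\varepsilon_j^{l+1},\varepsilon_{j+1}^l,\dots,\varepsilon_n^l).
\]
The first property is immediate. We have $\xi_{Tn}=0$, and for $k<Tn$,
\[
\xi_k=e_j^{l+1}+e_n^l-e_j^l+\frac1T\sum_{i\le j}u_i.
\]
The last term has seminorm at most $r\le2\Delta$. This proves the second property.
\end{proof}

If $x$ and $x'$ agree outside coordinate $i$, then $f(x)-f(x')=D_if(x)-D_if(x')$. Along the path we therefore have
\begin{equation}\label{eq:telescope}
|f(X)-f(Y)|\le\sum_{k=1}^{Tn}\Big(|D_{i_k}f(Z^{k-1})|+|D_{i_k}f(Z^k)|\Big),
\end{equation}
and each coordinate occurs exactly $T$ times among the $i_k$.

\subsection{Proof of Theorem \ref{thm:main}}
Write $\omega_1:=\omega(C_1\Delta)$, which we may assume to be finite. A second difference with step $C_1h$ is a sum of $C_1^2$ second differences with step $h$. Hence $\omega_1\le C_1^2\omega(\Delta)$, and it suffices to prove $\lambda(Q)\ge2^{-14}n^{-6}e^{-3\omega_1}$.

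Decompose $\Omega$ into the classes $\{x_1=a\}$. Let $\hat\pi$ be the law of $x_1$, let $\pi_a$ be $\pi$ conditioned on class $a$, and put $\hat f(a):=\E_{\pi_a}f$. Fix two classes $a,b$, and apply Lemma \ref{lem:path} to the greedy coupling of $\mu=\pi_a$ and $\nu=\pi_b$. Define
\[
R_k:=\sqrt{\frac{\pi(Z^k)\pi(\bar Z^k)}{\pi(X)\pi(Y)}}.
\]
By \eqref{eq:conserve}, the product measure cancels, and
\[
2\log R_k=\Phi(S(X))+\Phi(S(Y))-\Phi(S(Z^k))-\Phi(S(\bar Z^k)).
\]

\emph{Step 1: a bound on congestion.} We claim that for every $\varphi\ge0$ and every $k$,
\begin{equation}\label{eq:congestion}
\E[R_k\,\varphi(Z^k)]\le\max\{\E_\mu\varphi^2,\ \E_\nu\varphi^2\}^{1/2}.
\end{equation}
Since $X_1=a$ and $Y_1=b$, the value of $Z_1^k$ is determined by the seed. If it is $a$, then $R_k^2=\mu(Z^k)\nu(\bar Z^k)/(\mu(X)\nu(Y))$, and we apply Lemma \ref{lem:swap} with $F=\varphi\sqrt\mu$ and $G=\sqrt\nu$. If it is $b$, we use $F=\varphi\sqrt\nu$ and $G=\sqrt\mu$. This proves \eqref{eq:congestion}.

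\emph{Step 2: a lower bound on $R_k$.} Let $s_0:=\frac12(S(X)+S(Y))$, and let
\[
\mathcal J:=\Phi(S(X))+\Phi(S(Y))-2\Phi(s_0)\ge0.
\]
Let $\mathcal G$ be the event in Lemma \ref{lem:path}. On $\mathcal G$, the two states with index $k=Tn/2$ are mapped by $S$ to $s_0\pm\xi_k$, so $R_{Tn/2}\ge e^{(\mathcal J-\omega_1)/2}$. By \eqref{eq:congestion} with $\varphi=1$ and Markov's inequality, the event
\[
\mathcal G':=\mathcal G\cap\{e^{(\mathcal J-\omega_1)/2}\le1/\eta\}
\]
has probability at least $1-2\eta$.

Let $\Psi\ge0$ be $\Phi$ minus a supporting affine function at $s_0$. By \eqref{eq:conserve}, replacing $\Phi$ with $\Psi$ does not change the formula for $R_k$. Moreover $\Psi(S(X))+\Psi(S(Y))=\mathcal J$. For any $s$ and any $\xi$ with $\|\xi\|\le C_1\Delta$,
\[
\Psi(s+\xi)\le2\Psi(s)-\Psi(s-\xi)+\omega_1\le2\Psi(s)+\omega_1.
\]
Apply this at $(1-t_k)S(X)+t_kS(Y)$ with error $\xi_k$, and at $t_kS(X)+(1-t_k)S(Y)$ with error $-\xi_k$. On $\mathcal G$, convexity then gives
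\[
\Psi(S(Z^k))+\Psi(S(\bar Z^k))\le2\mathcal J+2\omega_1.
\]
Consequently,
\begin{equation}\label{eq:R}
R_k\ge e^{-\mathcal J/2-\omega_1}\ge\eta\,e^{-3\omega_1/2}\qquad\text{on }\mathcal G',\text{ for all }k.
\end{equation}

\emph{Step 3: the variance between classes.} Put $\Gamma:=\sum_i(D_if)^2$ and $\tilde f:=f-\E_\pi f$. By \eqref{eq:telescope}, \eqref{eq:R}, \eqref{eq:congestion} and the Cauchy--Schwarz inequality over the coordinates,
\[
\E\big[|f(X)-f(Y)|\,\1_{\mathcal G'}\big]\le\frac{2Te^{3\omega_1/2}}\eta\sqrt{n\,(\E_\mu\Gamma+\E_\nu\Gamma)}.
\]
On the complement, the Cauchy--Schwarz inequality gives
\[
\E\big[|f(X)-f(Y)|\,(1-\1_{\mathcal G'})\big]\le\sqrt{4\eta\,(\E_\mu\tilde f^2+\E_\nu\tilde f^2)}.
\]
Since $\hat f(a)-\hat f(b)=\E[f(X)-f(Y)]$, we obtain
\[
(\hat f(a)-\hat f(b))^2\le\frac{8T^2n\,e^{3\omega_1}}{\eta^2}(\E_{\pi_a}\Gamma+\E_{\pi_b}\Gamma)+8\eta\,(\E_{\pi_a}\tilde f^2+\E_{\pi_b}\tilde f^2).
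\]
Multiply by $\frac12\hat\pi(a)\hat\pi(b)$ and sum over $a,b$. As $T<2n$ and $\eta=1/(16n)$, this gives
\begin{equation}\label{eq:projection}
\Var_{\hat\pi}\hat f\le2^{13}n^5e^{3\omega_1}\mathcal E(f,f)+\frac1{2n}\Var_\pi f.
\end{equation}

\emph{Step 4: iteration.} Conditioning $\pi$ on $x_{<j}$ gives a measure of the same form, in which the first $j-1$ alphabets are singletons. The operators $D_i$ with $i\ge j$ are unchanged, and the others vanish. After reordering the coordinates, \eqref{eq:projection} applies to this measure with classes given by $x_j$. Averaged over $x_{<j}$, its Dirichlet form is at most $\mathcal E(f,f)$ and its variance is at most $\Var_\pi f$. Therefore
\[
\Var_\pi f=\sum_{j=1}^n\E_\pi\Big[\Var_\pi\big(\E_\pi[f\mid x_{\le j}]\ \big|\ x_{<j}\big)\Big]\le2^{13}n^6e^{3\omega_1}\mathcal E(f,f)+\frac12\Var_\pi f.
\]
Rearranging proves the theorem.\hfill\qed

\subsection{Proof of Theorem \ref{thm:disc}}
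For the upper bound, take a factorization $A=BV$ attaining $\gamma_2(A)$. Let $S(x)=Vx$ and $\|s\|=\|Bs\|_\infty$. Then $r\le\gamma_2(A)$ and $w\le\gamma_2(A)\sqrt{2\log(2m)}$, so
\begin{equation}\label{eq:gamma}
\Delta\le3\gamma_2(A)\sqrt{\log(mn)}.
\end{equation}
The function $s\mapsto\beta\Phi(Bs)$ is convex and $\beta$-Lipschitz for $\|\cdot\|$, so Theorem \ref{thm:main} gives the bound.

For the lower bound we use a standard bottleneck estimate.

\begin{lemma}\label{lem:barrier}
Let $H\ge0$ be a function on $\{0,1\}^k$ that vanishes at $(0,\dots,0)$ and $(1,\dots,1)$. Suppose that every path of single flips between these points meets $\{H\ge M\}$, where $M>0$. Then the Glauber dynamics of $\pi\propto e^{-H}$ has $\lambda(Q)\le k8^ke^{-M}$.
\end{lemma}

\begin{proof}
Let $U$ be the component of $(0,\dots,0)$ in $\{H<M\}$. The normalizing constant of $\pi$ lies in $[1,2^k]$. Both $U$ and its complement contain a zero of $H$, so $\Var_\pi\1_U\ge4^{-k}$. An edge from $x\in U$ to $y\notin U$ has $H(y)\ge M$, and contributes $\pi(x)\pi(y)/(\pi(x)+\pi(y))\le e^{-M}$ to $\mathcal E(\1_U,\1_U)$. There are at most $k2^k$ edges.
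\end{proof}

Let $M:=\frac12\herdisc(A)-\|A\|_{\max}$. We may assume $M>0$, because $\Phi=0$ shows that $\tau(A,\beta)\ge1$. Let $I$ attain the maximum in the definition of $\herdisc(A)$, and let $\pi_0$ be uniform on the face where $x_i=0$ for $i\notin I$. Put
\[
u:=A\1_I,\qquad\Phi(y):=\min_{0\le t\le1}\|y-tu\|_\infty .
\]
This function is convex and $1$-Lipschitz, and it vanishes at $0$ and $u$.

Consider a path $0=x^0,\dots,x^L=\1_I$ in the face, and let $M':=\max_j\Phi(Ax^j)$. Choose numbers $t_j$ with $\|Ax^j-t_ju\|_\infty\le M'$, taking $t_0=0$ and $t_L=1$. For some $j$ we have $t_j\le\frac12\le t_{j+1}$. The point $Ax^j$ is within $M'+\|A\|_{\max}$ of both $t_ju$ and $t_{j+1}u$, and hence of $u/2$. Since $2x^j-\1_I$ is a signing of $I$,
\[
\herdisc(A)\le\|2Ax^j-u\|_\infty\le2(M'+\|A\|_{\max}).
\]
Thus $M'\ge M$. Lemma \ref{lem:barrier}, with $H(x)=\beta\Phi(Ax)$ and barrier $\beta M$, completes the proof.\hfill\qed

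\subsection{Proof of Theorem \ref{thm:BM}}
Let $\Omega_i$ be the support of the $i$th summand, let $v_i$ be the identity, and let $\pi_0$ be the joint law. Write $P(U):=\pi_0(S\in U)$, and assume that $P(U)$ and $P(V)$ are positive.

Couple $\mu=\pi_0(\cdot\mid S\in U)$ and $\nu=\pi_0(\cdot\mid S\in V)$ greedily. Run algorithm (a) on $u_i=Y_i-X_i$, and swap according to $\varepsilon_i=(1+\sigma_i)/2$. Then $S(Z)$ and $S(\bar Z)$ are the two points
\[
\frac{S(X)+S(Y)}2\pm\frac12\sum_i\sigma_iu_i.
\]
Comparing $\|g\|$ with a single linear functional shows that $r\le\sqrt{\pi/2}\,w$. By (b), there is then a universal $C_2$ such that, with probability at least $3/4$, both points lie in $W:=\frac12U+\frac12V+B_{C_2w}$. Apply Lemma \ref{lem:swap} with $F=G=\sqrt{\pi_0}\,\1_{\{S\in W\}}$. By \eqref{eq:conserve}, it gives
\begin{equation}\label{eq:mid}
\tfrac34\sqrt{P(U)P(V)}\le P(W).
\end{equation}

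Now suppose that $U$ and $V$ are convex. We may replace each by the convex hull of the finitely many values of $S$ that it contains. For $t\in[0,1]$, define the closed set $W_t:=(1-t)U+tV+B_{2C_2w}$ and the ratio
\[
q(t):=\frac{P(W_t)}{P(U)^{1-t}P(V)^t}.
\]
Then $q(0),q(1)\ge1$. For $t\le1/2$, convexity gives $\frac12U+\frac12W_{2t}+B_{C_2w}\subseteq W_t$, so \eqref{eq:mid} yields $q(t)\ge\frac34\sqrt{q(2t)}$. Likewise $q(t)\ge\frac34\sqrt{q(2t-1)}$ for $t\ge1/2$. By induction, $q(t)\ge9/16$ at every dyadic rational.

Finally, $S$ takes finitely many values and $U,V$ are compact. Hence $P(W_{t'})\le P(W_t)$ for all $t'$ sufficiently close to $t$, and the bound extends to every $t$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:knap}}
Let $\Lambda:=\{x\in\{0,1\}^n:Ax\le b\}$, and let $\pi$ be uniform on $\Lambda$. Split a function into its positive and negative parts about a median. Their Dirichlet forms add up to at most that of the function, and their squared norms add up to at least its variance. It therefore suffices to bound $\mathcal E(f,f)$ from below when
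\[
f\ge0,\qquad\E_\pi f^2=1,\qquad\pi(f=0)\ge\tfrac12.
\]
Let $\mu=f^2\pi$ and $\nu=\pi(\cdot\mid f=0)$, regarded as measures on the cube, and couple them greedily. Then $f(X)>0$, $f(Y)=0$ and
\begin{equation}\label{eq:density}
\frac1{f(X)}\le\frac{\sqrt2}{|\Lambda|\sqrt{\mu(X)\nu(Y)}}.
\end{equation}
Apply Lemma \ref{lem:path} with the map $S$ and the seminorm used in \eqref{eq:gamma}. With probability at least $31/32$, no $Z^k$ or $\bar Z^k$ exceeds any capacity by more than
\[
s:=3C_1\gamma_2(A)\sqrt{\log(mn)}.
\]

We repair all these violations by deleting one fixed set of items. Write $z\setminus I$ for $z$ with its coordinates in $I$ set to zero, and put
\[
\theta:=\frac{2s+64\log(mn)}{b_{\min}}.
\]
We claim that there is a deterministic set $I$ with $|I|\le4\theta n$ such that the event
\[
\mathcal G:=\{Z^k\setminus I\in\Lambda\text{ and }\bar Z^k\setminus I\in\Lambda\text{ for all }k\}
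\]
has probability at least $1/2$.

If $\theta\ge1$, take $I=[n]$. Otherwise, include each item in $I$ independently with probability $\theta$. Suppose that $b_j<(Az)_j\le b_j+s$. The weight deleted from constraint $j$ is a sum of independent $[0,1]$-valued variables with mean at least $\theta b_{\min}\ge2s$. By the Chernoff bound, it is less than $s$ with probability at most $e^{-\theta b_{\min}/8}\le(mn)^{-8}$. There are at most $4n^2$ states and $m$ constraints, so these failures have total probability at most $1/16$. Also $\Prob(|I|>4\theta n)\le1/4$. Since $\frac1{32}+\frac1{16}+\frac14<\frac12$, averaging over $I$ proves the claim.

On $\mathcal G$ we obtain a path inside $\Lambda$. It deletes the items of $I$ from $X$ in a fixed order, follows the states $Z^k\setminus I$, and then restores the items of $Y$. Each coordinate is scheduled at most $T+2\le3n$ times. Every state has the form $Z\setminus I'$, where $(Z,\bar Z)$ is an online swap, $I'\subseteq I$ is deterministic, and $\bar Z\setminus I'$ also lies in $\Lambda$.

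Apply Lemma \ref{lem:swap} with
\[
F(z)=|D_if(z\setminus I')|\,\1_\Lambda(z\setminus I'),\qquad G(z)=\1_\Lambda(z\setminus I').
\]
Each point has at most $2^{|I|}$ preimages under $z\mapsto z\setminus I'$, so \eqref{eq:density} gives
\[
\E\left[\frac{|D_if(Z\setminus I')|}{f(X)}\,\1_{\mathcal G}\right]\le\sqrt2\cdot2^{|I|}\sqrt{\E_\pi(D_if)^2}.
\]
Expanding $1=(f(X)-f(Y))/f(X)$ along the path as in \eqref{eq:telescope}, we conclude that
\[
\frac12\le\Prob(\mathcal G)\le6n\sqrt2\cdot2^{|I|}\sqrt{n\,\mathcal E(f,f)}.
\]
Hence $\mathcal E(f,f)\ge4^{-4\theta n}/(288n^3)$, which is the stated bound.\hfill\qed

\end{document}
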